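\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\mn}{\mathbf{m}_n}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\wto}{\overset{\mathrm{w}}{\rightarrow}}

\begin{document}

\title{On the central limit theorem for parametric spectral measures:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beran and Mainik estimate the weights in a mixture of spectral measures by a
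least squares fit to a nonparametric estimate of the Pickands dependence
function. Their central limit theorem rests on two functional limit theorems
from empirical process theory. Here it is proved directly, using the
classical limit theorems for iid random vectors and one variance calculation.
The same argument covers both of their estimators, in every dimension and for
every admissible weight measure. Separately, a conjecture of Gudendorf and
Segers is confirmed, which says when a covariance matrix occurring in the
theorem is invertible.
\end{abstract}

\section{Introduction}

Convex combinations of finitely many spectral measures form a flexible class
of models for multivariate extremes. Beran and Mainik \cite{BM} estimate the
coefficients by projecting a nonparametric estimate of the dependence
function $A$ in $L^2(M)$, where $M$ is a weight measure on the unit simplex
(for related projections see \cite{FGS}, \cite{GS12}). They start either from
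the uncorrected version $\widehat A$ of the estimator in \cite{CFG},
\cite{ZWP}, or from the regression estimator $\widehat A_{OLS}$ of
\cite{GS11}. Their main result, Theorem 1 in \cite{BM}, states that both
projections are consistent and asymptotically normal, and gives the
covariance matrices.

The proof in \cite{BM}, the only one known to us, applies the continuous
mapping theorem to the functional limit theorems of Gudendorf and Segers
(\cite{GS11}, Proposition 2.1 and Theorem 3.2). The work lies in these two
results. For $\widehat A$, one shows that a certain class of functions is a
Vapnik--\v{C}ervonenkis class, invokes the Donsker theorem for such classes
\cite{VW}, checks that the limit has continuous paths, and applies the
functional delta method. For $\widehat A_{OLS}$, one needs in addition a
uniform law of large numbers for a class of products, uniform consistency of
the fitted slopes, and a comparison with the estimator that uses the true
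slopes.

The proof below uses none of these steps, and no limit theorem in a function
space. Both initial estimators can be written exactly as
$A(\bw)\exp(\bq_n^T\mn(\bw))$, where $\mn(\bw)$ is an average of centred iid
vectors and $\bq_n$ is a convergent random vector that does not depend on
$\bw$. The projection involves only integrals over $\bw$. To linearize the
exponential under the integral, $\mn$ need not be uniformly small. It is
enough that $\mn$ is uniformly \emph{bounded} in probability and small in
\emph{mean square}. The first property follows from the triangle inequality,
and the second from the formula for the variance of an average.

Several ingredients are taken from earlier work. The regression formulation
is due to \cite{GS11}, and the bound (\ref{eq:env}) is a variant of their
inequality (A.2). The linearization of a least squares intercept, and the
fact that its weights do not depend on the response, are familiar from the
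method of control variates (see \cite{GlS}, \cite{PS}). That projection
estimators require only $L^2$ information on the initial estimator is used in
\cite{FGS}, \cite{GS12}. Our contribution is to combine these ingredients so
that empirical process theory becomes unnecessary.

Sections 2 and 3 fix the notation and define the estimators. Section 4
contains the theorem, its complete proof, and its consequences for the
dependence function and the copula. Section 5, which is not needed for that
proof, deals with singular regression designs. Section 6 comments on the
scope of the argument.

\section{Basic definitions}

Let $\Delta_d=\{\bw\in[0,1]^d:\sum_jw_j=1\}$, with vertices
$\mathbf e_1,\ldots,\mathbf e_d$. All integrals are over $\Delta_d$, and
$\|\cdot\|$ is the Euclidean norm. A \emph{spectral measure} is a Borel
measure $\Psi$ on $\Delta_d$ with $\int v_j\,d\Psi(\bv)=1$ for all $j$. It
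determines a tail dependence function and an extreme value copula,
\[
\ell(\mathbf x)=\int\max_j(v_jx_j)\,d\Psi(\bv),\qquad
C(\bu)=\exp\{-\ell(-\log u_1,\ldots,-\log u_d)\}.
\]
The function $\ell$ is homogeneous of degree one. Its restriction $A$ to
$\Delta_d$, the \emph{Pickands dependence function}, is continuous and
satisfies $1/d\le A\le1$ and $A(\mathbf e_j)=1$.

Let $\mathbf X_1,\mathbf X_2,\ldots$ be iid with copula $C$ and known
continuous margins $F_1,\ldots,F_d$. The variables
$Y_{i,j}=-\log F_j(X_{i,j})$ are standard exponential, and
$\xi_i(\bw)=\min_jY_{i,j}/w_j$ satisfies
$P(\xi_i(\bw)>t)=e^{-\ell(t\bw)}=e^{-tA(\bw)}$. With $\gamma$ denoting
Euler's constant, put
\[
L_i(\bw)=-\log\xi_i(\bw)-\gamma,\qquad
\bU_i=(L_i(\mathbf e_1),\ldots,L_i(\mathbf e_d))^T .
\]
Then $EL_i(\bw)=\log A(\bw)$. The components $U_{i,j}=-\log Y_{i,j}-\gamma$
of $\bU_i$ are centred Gumbel variables, so they have moments of all orders.
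Moreover, $L_i(\bw)=\max_j(U_{i,j}+\log w_j)$ is continuous in $\bw$, and
$1/d\le\max_jw_j\le1$ gives
\begin{equation}\label{eq:env}
|L_i(\bw)|\le\|\bU_i\|+\log d\qquad(\bw\in\Delta_d).
\end{equation}

\section{Parametric models and their estimation}

\subsection{Models}

Fix spectral measures $\Psi_1,\ldots,\Psi_p$ with dependence functions
$A_1,\ldots,A_p$ and copulas $C_1,\ldots,C_p$. Let
$\Theta=\{\theta\in[0,1]^{p-1}:\sum_j\theta_j\le1\}$. The mixture of the
$\Psi_j$ with weights $\theta_1,\ldots,\theta_{p-1},1-\sum_j\theta_j$ has the
dependence function
\[
A(\bw,\theta)=A_p(\bw)+\bh^T(\bw)\theta,\qquad
\bh=(A_1-A_p,\ldots,A_{p-1}-A_p)^T .
\]
Its copula is $C(\bu,\theta)=\exp\{-\rho A(\bw,\theta)\}$, where
$-\log\bu=\rho\bw$ with $\rho\ge0$ and $\bw\in\Delta_d$, and
$C(\bu,\theta)=0$ if $\min_ju_j=0$. We use the same formulas for
$\theta\notin\Theta$.

\subsection{Estimation}

The first initial estimator is given by
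$\log\widehat A(\bw)=n^{-1}\sum_{i=1}^nL_i(\bw)$. For the second,
$\log\widehat A_{OLS}(\bw)$ is the intercept in the least squares regression
of $L_i(\bw)$ on $\bU_i$, $i=1,\ldots,n$ (\cite{GS11}, equation (3.8)). For
samples that do not determine the intercept, any convention may be used.

Let $M$ be a probability measure on $\Delta_d$ such that
$S=\int\bh\bh^TdM$ is invertible. The estimators of \cite{BM} are
\begin{equation}\label{eq:est}
\begin{aligned}
\hat\theta_M&=S^{-1}\int\bh\,(\widehat A-A_p)\,dM,\\
\hat\theta_{M,OLS}&=S^{-1}\int\bh\,(\widehat A_{OLS}-A_p)\,dM .
\end{aligned}
\end{equation}

\section{Asymptotic results}

Let $\Sigma=E[\bU_1\bU_1^T]$ and $\lambda(\bw)=\Sigma^{-1}E[\bU_1L_1(\bw)]$.
As in \cite{BM} and \cite{GS11}, statements on the OLS estimator thus
presuppose that $\Sigma$ is invertible; this restriction is removed in
section 5. Define
\begin{align*}
\sigma(\bv,\bw)&=A(\bv)A(\bw)\cov\big(L_1(\bv),L_1(\bw)\big),\\
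\sigma_{OLS}(\bv,\bw)&=A(\bv)A(\bw)
\cov\big(L_1(\bv)-\lambda^T(\bv)\bU_1,\,L_1(\bw)-\lambda^T(\bw)\bU_1\big).
\end{align*}
In \cite{BM} these functions are written with a centred Gaussian process in
place of $L_1$. That process has by definition the covariance function of
$L_1$, so the two descriptions agree.

The following is Theorem 1 of \cite{BM}, without the assumptions that the
parameter is identifiable and that $\theta^0$ is an interior point.

\begin{theorem}\label{thm:1}
Suppose that the observations have copula $C(\cdot,\theta^0)$ with
$\theta^0\in\Theta$, and that $S$ is invertible. Then both estimators in
(\ref{eq:est}) tend to $\theta^0$ in probability, and
\begin{align*}
\sqrt n\,(\hat\theta_M-\theta^0)&\wto\bZ\sim N(0,S^{-1}\Omega S^{-1}),\\
\sqrt n\,(\hat\theta_{M,OLS}-\theta^0)&\wto
\bZ_{OLS}\sim N(0,S^{-1}\Omega_{OLS}S^{-1}).
\end{align*}
Here
\[
\Omega=\iint\bh(\bv)\bh^T(\bw)\,\sigma(\bv,\bw)\,dM(\bv)\,dM(\bw),
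\]
and $\Omega_{OLS}$ is the same integral with $\sigma_{OLS}$ in place of
$\sigma$.
\end{theorem}

\begin{proof}
Both $\log\widehat A(\bw)$ and $\log\widehat A_{OLS}(\bw)$ are the first
coefficient in a least squares regression of $L_i(\bw)$ on a vector $\bz_i$,
namely $\bz_i=1$ and $\bz_i=(1,\bU_i^T)^T$ respectively. We treat the two
cases together, writing $\widetilde A,\tilde\theta,\tilde\sigma,
\widetilde\Omega$ for either, and $A=A(\cdot,\theta^0)$.

\emph{An exact formula.} The matrix $Q=E[\bz_1\bz_1^T]$ equals $1$ or
$\operatorname{diag}(1,\Sigma)$. Hence $\beta(\bw)=Q^{-1}E[\bz_1L_1(\bw)]$
equals $\log A(\bw)$ or $(\log A(\bw),\lambda^T(\bw))^T$, and the errors
$\varepsilon_i(\bw)=L_i(\bw)-\bz_i^T\beta(\bw)$ satisfy
\begin{equation}\label{eq:mom}
E[\bz_i\varepsilon_i(\bw)]=0,\qquad
A(\bv)A(\bw)E[\varepsilon_i(\bv)\varepsilon_i(\bw)]=\tilde\sigma(\bv,\bw).
\end{equation}
Put
\[
Q_n=\frac1n\sum_{i=1}^n\bz_i\bz_i^T,\qquad
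\mn(\bw)=\frac1n\sum_{i=1}^n\bz_i\varepsilon_i(\bw).
\]
By the law of large numbers, almost surely $Q_n$ is eventually invertible and
the first column $\bq_n$ of $Q_n^{-1}$ tends to $\bq=(1,0,\ldots,0)^T$. We may
therefore ignore the event that $Q_n$ is singular. The fitted coefficient
vector is $\beta(\bw)+Q_n^{-1}\mn(\bw)$, so that
\begin{equation}\label{eq:exact}
\widetilde A(\bw)=A(\bw)\exp\big(\bq_n^T\mn(\bw)\big).
\end{equation}

\emph{Linearization.} By (\ref{eq:env}), $\beta$ is bounded, and there is a
constant $c$ such that $\|\bz_i\varepsilon_i(\bw)\|\le
B_i:=c(1+\|\bU_i\|)^2$ for all $\bw$. Note that $EB_1^2<\infty$. Since
$\mn(\bw)$ is an average of centred iid vectors, for every $\bw$ we have
\begin{equation}\label{eq:two}
\|\mn(\bw)\|\le\bar B_n:=\frac1n\sum_{i=1}^nB_i=O_P(1),\qquad
E\|\mn(\bw)\|^2\le\frac{EB_1^2}{n}.
\end{equation}
By Fubini's theorem and Markov's inequality, the second bound gives
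$\int\|\mn\|^2dM=O_P(n^{-1})$, and hence $\int\|\mn\|\,dM=O_P(n^{-1/2})$.
Let $R_n=\widetilde A/A-1-\bq^T\mn$. From (\ref{eq:exact}), the first bound
in (\ref{eq:two}) and $|e^x-1-x|\le x^2e^{|x|}$ we get
\begin{equation}\label{eq:rem}
\begin{aligned}
\int|R_n|\,dM&\le\|\bq_n\|^2e^{\|\bq_n\|\bar B_n}\int\|\mn\|^2dM
+\|\bq_n-\bq\|\int\|\mn\|\,dM\\
&=O_P(n^{-1})+o_P(n^{-1/2}).
\end{aligned}
\end{equation}

\emph{Conclusion.} We have $A-A_p=\bh^T\theta^0$ and
$\bq^T\mn=n^{-1}\sum_i\varepsilon_i$, and $\bh A$ is bounded. Thus, with
$\bW_i=\int\bh A\,\varepsilon_i\,dM$,
\begin{equation}\label{eq:lin}
S(\tilde\theta-\theta^0)=\int\bh\,(\widetilde A-A)\,dM
=\frac1n\sum_{i=1}^n\bW_i+o_P(n^{-1/2}).
\end{equation}
The $\bW_i$ are iid vectors in $\mathbb R^{p-1}$. By (\ref{eq:mom}) and
Fubini's theorem, which applies because $|\varepsilon_i|\le B_i$, they have
mean zero and covariance matrix $\widetilde\Omega$. The classical central
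limit theorem and Slutsky's lemma give the asserted limit, and consistency
follows from it.
\end{proof}

The two corollaries in \cite{BM} are deduced there from Theorem \ref{thm:1},
so they too no longer depend on empirical process theory. We include the
deduction for completeness. In the notation of section 3.1, put
\[
\dot C(\bu)=-\rho\,C(\bu,\theta^0)\,\bh(\bw)
=C(\bu,\theta^0)\Big(\log\frac{C_j(\bu)}{C_p(\bu)}\Big)_{j=1,\ldots,p-1},
\]
and $\dot C(\bu)=0$ if $\min_ju_j=0$. This function is continuous on
$[0,1]^d$, because its norm is at most a constant times $\rho e^{-\rho/d}$.

\begin{corollary}
In the setting of Theorem \ref{thm:1},
\[
\sqrt n\big(A(\cdot,\hat\theta_M)-A(\cdot,\theta^0)\big)\wto\bh^T\bZ,\qquad
\sqrt n\big(C(\cdot,\hat\theta_M)-C(\cdot,\theta^0)\big)\wto\dot C^T\bZ
\]
with respect to the supremum norms on $\Delta_d$ and $[0,1]^d$. The same
holds for $\hat\theta_{M,OLS}$ and $\bZ_{OLS}$.
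\end{corollary}

\begin{proof}
The first process equals $\bh^T\sqrt n(\tilde\theta-\theta^0)$, a continuous
linear image of $\sqrt n(\tilde\theta-\theta^0)$. For the second, let
$\delta_n=\sup_{\bw}|\bh^T(\bw)(\tilde\theta-\theta^0)|=O_P(n^{-1/2})$. On the
event $\delta_n\le1/(2d)$, the inequality $|e^x-1-x|\le x^2e^{|x|}$ yields
\[
\big|C(\bu,\tilde\theta)-C(\bu,\theta^0)
-\dot C^T(\bu)(\tilde\theta-\theta^0)\big|
\le\delta_n^2\,\rho^2e^{-\rho/(2d)}.
\]
This is $O_P(n^{-1})$ uniformly in $\bu$, so the same argument applies.
\end{proof}

\section{Singular designs}

Theorem \ref{thm:1} extends at once to singular $\Sigma$. Choose a maximal
set of components of $\bU_1$ that are linearly independent as random
variables. The other components are almost surely linear combinations of
these, with no constant term. Deleting them from the regression therefore
does not change the intercept. The theorem and its proof then hold with
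$\bU_i$ replaced by the chosen subvector in $\bz_i$, $\Sigma$, $\lambda$ and
$\sigma_{OLS}$.

In fact, only duplicates ever have to be deleted. This was conjectured in
Remark 3.3 of \cite{GS11}, where the case $d=2$ is attributed to \cite{Se}.
We know of no earlier proof for general $d$.

\begin{proposition}
For any extreme value copula $C$, the matrix $\Sigma$ is singular if and only
if some bivariate margin of $C$ is comonotone, that is, $U_{1,j}=U_{1,l}$
almost surely for some $j\ne l$.
\end{proposition}

\begin{proof}
The condition is clearly sufficient. Suppose that it fails and that
$\sum_la_lU_{1,l}=0$ almost surely. We show that all $a_l$ vanish. For
$k\ge2$ and $\bt\in\mathbb R^k$ put
\[
f_l(\bt)=\max_{i\le k}(U_{i,l}+t_i),\qquad
g(\bt)=\log\sum_{i=1}^ke^{t_i}.
\]
Since $P(\bU_1\le\mathbf x)=
\exp\{-e^{-\gamma}\ell(e^{-x_1},\ldots,e^{-x_d})\}$ and $\ell$ is homogeneous,
the vector $(f_l(\bt)-g(\bt))_{l\le d}$ has the law of $\bU_1$. Hence, almost
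surely,
\begin{equation}\label{eq:id}
\sum_{l=1}^da_lf_l(\bt)=g(\bt)\sum_{l=1}^da_l
\end{equation}
for all rational $\bt$, and by continuity for all $\bt$.

For $j\ne l$, the variable $U_{1,l}-U_{1,j}$ is centred and not almost surely
zero, so it is not degenerate. For large $k$ we can therefore fix a
realization for which (\ref{eq:id}) holds and none of the sequences
$(U_{i,l}-U_{i,j})_{i\le k}$, $j\ne l$, is constant. The left side of
(\ref{eq:id}) is piecewise affine, whereas $g$ is affine on no nonempty open
set. Thus $\sum_la_l=0$ and $\sum_la_lf_l\equiv0$.

Now fix $j$, let $\bt^*=-(U_{1,j},\ldots,U_{k,j})$, and for small $\delta>0$
consider the mixed difference
\[
Df=\sum_{\bs\in\{0,1\}^k}(-1)^{s_1+\cdots+s_k}f(\bt^*+\delta\bs).
\]
If $l\ne j$, some index $i$ does not attain the maximum in
$f_l(\bt^*)=\max_i(U_{i,l}-U_{i,j})$. Near $\bt^*$ the function $f_l$ then
does not depend on $t_i$, so $Df_l=0$. On the other hand,
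$f_j(\bt^*+\delta\bs)=\delta\max_is_i$ gives $Df_j=-\delta$. Applying $D$ to
$\sum_la_lf_l\equiv0$ yields $a_j=0$.
\end{proof}

\section{Final remarks}

The proof of Theorem \ref{thm:1} gives a little more than is stated. Since
$\bq_n-\bq=Q_n^{-1}(\bq-n^{-1}\sum_i\bz_i)$ and $E\bz_i=\bq$, we have
$\|\bq_n-\bq\|=O_P(n^{-1/2})$. By (\ref{eq:rem}), the remainder in
(\ref{eq:lin}) is therefore $O_P(n^{-1})$. Also, if the least squares fit is
restricted to $\Theta$ and $\theta^0$ is an interior point, then the
restricted estimator equals (\ref{eq:est}) with probability tending to one,
and so has the same limit.

The argument does not reprove the functional limit theorems of \cite{GS11}
for the initial estimators; it shows that the parametric theory does not need
them. Like Theorem 1 of \cite{BM}, it concerns known margins. For rank-based
initial estimators the summands are dependent, and there the route suggested
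in \cite{BM}, through a functional limit theorem such as the one in
\cite{GS12}, remains available.

\end{document}
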